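# Solving the Knapsack Problem via Neural Networks of Nearly Linear Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural networks with provable guarantees for combinatorial optimization are usually obtained by imitating an algorithm step by step, so their size is at least the running time of that algorithm. We show that networks with rectified linear units can be polynomially smaller. One stage of a dynamic program with $N$ states and up to $N^2$ transitions can be evaluated with $N^{1+o(1)}$ neurons. Under a mild condition, $\tilde O(N)$ neurons and arcs suffice. For Knapsack instances with $n$ items and optimum value at most $p^*$, this yields a network with $\tilde O(n+p^*)$ neurons and arcs that outputs the final dynamic programming table and an optimum solution. The bound is tight up to the suppressed factors and improves on the size $O(n(p^*)^2)$ of Hertrich and Skutella. We also obtain $(1-\varepsilon)$-approximate Knapsack solutions with size $\tilde O(n+\sqrt n/\varepsilon)$, all-pairs shortest paths with size $\tilde O(n^2)$, and optimum traveling salesperson tour lengths with size $\tilde O(1.89^n)$. The networks are explicit and correct on every instance with $b$-bit integer data; factors polynomial in $b$ are suppressed. They are deep and have weights of large, though polynomial, encoding length.

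## 1. Introduction

How large must a neural network (NN) be in order to solve a combinatorial optimization (CO) problem on all instances of a given size? Hertrich and Skutella (2023) studied this question for the Knapsack Problem. They translated the classical dynamic program and its rounded variant into NNs with rectified linear units (ReLUs), and did the same for several other problems. They closed by asking for better bounds and for a general method that turns dynamic programs into NNs.

In such a translation, every transition of the dynamic program receives at least one neuron. The running time of the dynamic program therefore looks like the natural limit for any improvement. We ask whether this limit is real:

> *Does a neural network have to be as large as the dynamic program whose result it computes?*

For integer data the answer is no. For dynamic programs with few rounds, the number of states plus the *square root* of the number of transitions is essentially enough. For the Knapsack Problem and the All-Pairs Shortest Path Problem, this brings the size down to nearly that of the input and the output.

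### Related work

Networks that execute algorithms have also been constructed for spanning trees and maximum flows (Hertrich and Sering 2023) and for general classes of circuits (Kratsios et al. 2026). The shortest path and traveling salesperson networks of Hertrich and Skutella use only sums and minima. With these operations alone, the min-plus matrix product needs cubic size (Kerr 1970), and the Traveling Salesperson Problem (TSP) needs size $\Omega(n^2 2^n)$ (Jerrum and Snir 1982).

On the algorithmic side, Knapsack reduces to min-plus convolution (Cygan et al. 2019), also deterministically (Chan 2026). It admits approximation schemes with running times $\tilde O(n^{3/2}/\varepsilon)$ (Chan 2018) and $\tilde O(n+1/\varepsilon^2)$ (Chen et al. 2024, Mao 2024). Alman and Vassilevska Williams (2026) recently found truly subquadratic algorithms for min-plus convolution and Knapsack, and an $O(n^{2.9995})$ algorithm for all-pairs shortest paths. In their work and in the follow-up work known to us, the exponents remain far above the values $1$ and $2$ that we obtain for NNs.

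Deep NNs can read long weights bit by bit (Bartlett et al. 1998). This gives quadratic savings for function approximation (Yarotsky 2018) and for memorizing data (Vardi et al. 2022). Those results compress the storage of a table, whereas ours compress a computation. Long numbers are also known to speed up machines that multiply or divide at unit cost (Yuval 1976, Schönhage 1979). A ReLU, however, can neither multiply two variables nor divide with remainder.

Closest in spirit are the Merlin–Arthur protocols of Williams (2016) and Akmal et al. (2022). They encode many computations in one algebraic object and verify, for example, all-pairs shortest paths in time $\tilde O(n^2)$. They need a prover and randomness, while our networks compute the answer. Our construction also borrows Chinese remainder packing and permutation networks, which Gentry et al. (2012) combined in homomorphic encryption, and approximate bilinear identities in the style of Bini et al. (1979).

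### Our contribution

In Section 3, we show how to evaluate an arbitrary stage of a dynamic program with a number of neurons almost linear in the table length (Theorem 1). This is the main new ingredient. Sections 4 and 5 combine it with reductions due to Chan (2018, 2026) to obtain exact and approximate Knapsack networks. Section 6 gives the general conversion of dynamic programs and further applications.

| Problem | Hertrich and Skutella: neurons | This paper: neurons and arcs |
|---|---|---|
| Knapsack, exact | $O(n(p^*)^2)$ | $\tilde O(n+p^*)$ |
| Knapsack, ratio $1-\varepsilon$ | $O(n^5/\varepsilon^2)$ | $\tilde O(n+\sqrt n/\varepsilon)$ |
| All-pairs shortest paths | $O(n^3\log^2 n)$ | $\tilde O(n^2)$ |
| Constrained shortest paths of length at most $c^*$ | $O(n^2(c^*)^2\log n)$, one source | $\tilde O(n^2c^*)$, all pairs |
| TSP | $O(n^2 2^n\log n)$ | $\tilde O(1.89^n)$ |

Since the last column also bounds the arcs, the saving does not come from dense layers.

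### Uniformity and precision

All our weights are rational and can be computed in time polynomial in the size of the network. There are two prices to pay. First, our networks are correct for integer data of a prescribed bit length, while those of Hertrich and Skutella accept real item sizes and arc lengths. Second, our networks are deep and compute with long numbers. They therefore do not yield faster algorithms in the bit model, and they make no statement about recurrent cells of constant depth.

## 2. Preliminaries

### Neural networks with rectified linear units

An NN is a directed acyclic graph with weights on the arcs and biases on the non-input nodes. A hidden neuron applies $\sigma(z)=\max\{0,z\}$ to an affine combination of its predecessors. An output neuron returns such a combination itself. The *size* is the number of hidden neurons, and it is at most the number of arcs. Since $z=\sigma(z)-\sigma(-z)$, we may use affine intermediate nodes at the cost of a constant factor.

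We write $[N]=\{1,\dots,N\}$. All input numbers are integers of at most $b$ bits. The notation $\tilde O$ hides factors polynomial in $b$ and in the logarithms of the other parameters.

**Lemma 1.** *Let $k,q\ge1$ be fixed integers.*

*(a) Given a real $z$ within distance $1/4$ of an integer $Z\in[0,2^kq)$, an NN with $O(k)$ arcs computes the bits of $\lfloor Z/q\rfloor$.*

*(b) For every fixed $B$, an NN with $O(k)$ arcs multiplies a real $z\in[-B,B]$ by an integer of absolute value at most $2^k$.*

*(c) Let $q_1,\dots,q_N\ge2$ be fixed, with product $Q$. Given an integer $Z\in[0,2^k)$, an NN with $O(k+\log Q\log N)$ arcs computes all remainders $Z\bmod q_x$.*

*Proof.* (a) For an integer $a$, the expression
$$\sigma\bigl(2(z-a)+\tfrac32\bigr)-\sigma\bigl(2(z-a)+\tfrac12\bigr)$$
equals $1$ if $Z\ge a$ and $0$ otherwise. For $t=k-1,\dots,0$, apply this test with $a=2^tq$ and subtract $a$ times the result from $z$. This is binary long division.

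(b) For a bit $v$ we have $vz=\sigma(z-B(1-v))-\sigma(-z-B(1-v))$. Add $2^k$ to the integer, extract its bits by (a), multiply bit by bit, and subtract $2^kz$.

(c) Reduce $Z$ modulo $Q$ by (a). Split the moduli into two halves with products $Q'$ and $Q''$. A number below $Q'Q''$ can be reduced modulo both with $O(\log Q'+\log Q'')$ arcs. Recursing costs $O(\log Q)$ arcs per level. ∎

With $q=1$, part (a) recovers the bits of $Z$, and hence $Z$ itself, exactly. On bits, negation is affine and conjunction is $\sigma(v+v'-1)$. Thus NNs simulate Boolean circuits with $O(1)$ arcs per gate. In particular, a polynomial-time function of a *record* of $\tilde O(1)$ bits costs $\tilde O(1)$ arcs. The following circuit constructions are standard; for (c), compare Pippenger (1977).

**Lemma 2.** *Each of the following tasks can be performed with $\tilde O(N)$ arcs.*

*(a) Sorting $N$ records, and computing prefix sums or prefix minima, also within consecutive groups.*

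*(b) Answering $N$ look-ups, with input-dependent keys, in a table of $N$ records.*

*(c) Executing an input-dependent list of $N$ instructions on given initial cell contents. Here each instruction names $O(1)$ memory cells in advance and updates their records by a fixed polynomial-time function.*

*Proof.* For (a), use the circuits of Batcher (1968) and Ladner and Fischer (1980). For (b), sort queries and table records together, copy each record to the queries following it by a prefix computation, and sort back.

For (c), attach to every instruction copies of the cells it names. Execute the first half of the list recursively, and refresh the copies in the second half by (b). Then execute the second half and refresh the copies in the first. The cost satisfies $C(N)=2C(N/2)+\tilde O(N)$. ∎

### Notation for the Knapsack Problem

An instance consists of profits $p_i$ and sizes $s_i$ for $i\in[n]$, and a capacity $S$, all positive integers below $2^b$. For $M\subseteq[n]$, let $p(M)$ and $s(M)$ be the total profit and size. The goal is to maximize $p(M)$ subject to $s(M)\le S$. The final table of the classical dynamic program is
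$$f(p)=\min\{s(M)\mid M\subseteq[n],\ p(M)\ge p\},\qquad p\in[p^*].$$
If $p^*$ bounds the optimum value, then this value is the largest $p$ with $f(p)\le S$, where $f(0)=0$. Tables are stored with enough bits for all finite values, and the largest representable number stands for $+\infty$.

## 3. A Small NN for One Stage of a Dynamic Program

Fix a constant $r\ge1$. A *stage of order $N$* has states $x\in[N]$. State $x$ has a set $Y_x\subseteq[N]$ of *transitions*, and transition $y\in Y_x$ reads the addresses $\alpha_1(x,y),\dots,\alpha_r(x,y)\in[N]$. These data are fixed but otherwise arbitrary. In this section, bold symbols denote values that depend on the input.

Let $\top=2^b-1$. The input consists of tables $\mathbf f_1,\dots,\mathbf f_r\colon[N]\to\{0,\dots,\top\}$, and the output is
$$\mathbf g(x)=\min\Bigl\{\top,\ \min_{y\in Y_x}\sum_{l=1}^r\mathbf f_l(\alpha_l(x,y))\Bigr\},\qquad x\in[N].\tag{1}$$
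We call the stage *injective* if every map $\alpha_l(x,\cdot)$ is injective on $Y_x$. Min-plus convolution, $\mathbf g(x)=\min_y\{\mathbf f_1(y)+\mathbf f_2(x-y)\}$, is an example.

### High-level idea of the construction

By binary search, it suffices to count, for every $x$, the transitions whose value is below a given threshold $\mathbf c(x)$. We give each state $x$ its own prime $q_x$. For fixed $y$, the intermediate results of all states are stored as the residues of a single integer. A linear operation that is known in advance, even a different one for each $x$, then becomes one linear operation with fixed integer weights.

The difficulty lies in reading the input, because the residues of one integer need different table entries. We therefore bring the intermediate results to the entries. For each $x$, we move the residue in position $y$ to position $\alpha_l(x,y)$. Afterwards, all residues in the same position need the same input bit, and two neurons serve them all. The thresholds require another device, since all transitions of $x$ read the same value $\mathbf c(x)$. Here we use a polynomial product to multiply many numbers by one long integer.

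Finally, we sum over $y$ *before* unpacking, so that only one long integer has to be decoded.

**Theorem 1.** *(i) Every injective stage of order $N$ is computed exactly by an NN with $\tilde O(N)$ arcs.*

*(ii) Every stage of order $N$ is computed exactly by an NN of size $2^{O(\sqrt{\log N})}\,N\,b^{O(1)}$.*

*Within the same bounds, the NN can return the addresses of a minimizing transition for every $x$ with $\mathbf g(x)<\top$.*

Long weights cannot be avoided in part (i). For $r=b=1$ and $\alpha_1(x,y)=y$, the $2^{N^2}$ choices of the sets $Y_x$ give distinct functions. With $\tilde O(N)$ arcs, some of them need weights of at least $N/\operatorname{polylog}N$ bits.

### Details of the construction and correctness

By padding, let $N\ge2$ be a power of two. Extend each $\alpha_l(x,\cdot)$ to all of $[N]$, choosing a permutation in the injective case. Let $q_1,\dots,q_N$ be the first $N$ primes greater than $N$, and let $Q$ be their product. Then $\log Q=O(N\log N)$. By the Chinese remainder theorem, any prescribed residues modulo $q_1,\dots,q_N$ are attained by an integer in $[0,Q)$. We write $\|\cdot\|$ for the maximum norm and for the induced matrix norm.

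A *masking unit* with *growth* $E\in\mathbb N$ for a map $\alpha\colon[N]^2\to[N]$ consists of integer $N\times N$ matrices $A_{\mathbf v}$, one for each $\mathbf v\in\{0,1\}^N$, and an NN architecture with inputs $\mathbf v$ and $\mathbf R\in\mathbb R^N$. We require two properties.

- **(M1)** We have $\|A_{\mathbf v}\|\le2^E$, and for every $x\in[N]$,
$$A_{\mathbf v}\equiv\operatorname{diag}\bigl(\mathbf v(\alpha(x,1)),\dots,\mathbf v(\alpha(x,N))\bigr)\pmod{q_x}.$$
- **(M2)** For all $B\ge1$ and $\eta\in(0,1]$, the weights can be chosen as follows. For every $\mathbf v$ there is a matrix $\tilde A_{\mathbf v}$ with $\|\tilde A_{\mathbf v}-A_{\mathbf v}\|\le\eta$ such that the NN outputs $\tilde A_{\mathbf v}\mathbf R$ whenever $\|\mathbf R\|\le B$.

Only the weights may depend on $B$ and $\eta$. We construct three masking units. The first one reads the tables of an injective stage.

**Lemma 3.** *If every $\alpha(x,\cdot)$ is a permutation, then $\alpha$ has a masking unit with $O(N\log N)$ arcs and growth $O(N\log^2N)$.*

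*Proof.* The network of Beneš (1964) consists of $2\log_2N-1$ fixed perfect matchings on $[N]$. Every permutation can be realized by going through these matchings in order and swapping a suitable subset of the pairs in each. The subsets can be found in polynomial time. Fix such a realization of $\alpha(x,\cdot)$ for every $x$.

For each pair in each matching, choose $w\in[0,Q)$ with $w\equiv1\pmod{q_x}$ if the realization for $x$ swaps the pair, and $w\equiv0\pmod{q_x}$ otherwise. Apply to this pair the map
$$(z,z')\mapsto\bigl((1-w)z+wz',\ wz+(1-w)z'\bigr).$$
The composition is an integer matrix $\Pi$ with $\|\Pi\|\le(2Q)^{2\log_2N}$, computed with $O(N\log N)$ arcs. Modulo $q_x$, it moves coordinate $y$ to position $\alpha(x,y)$. Construct $\Pi'$ in the same way for the inverse permutations.

Then $A_{\mathbf v}=\Pi'\operatorname{diag}(\mathbf v)\,\Pi$ satisfies (M1). The middle factor is computed exactly with $O(N)$ arcs by Lemma 1(b). ∎

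The second unit reads the thresholds. It relies on fast polynomial multiplication.

**Lemma 4.** *Let $\mathbf F$ be a polynomial of degree less than $K$ whose real coefficients lie in a fixed bounded range. An NN with $\tilde O(K)$ arcs computes the coefficients of $\mathbf F\mathbf V$ for any given $\mathbf V$ of degree less than $K$ with coefficients in $\{0,1\}$. The same holds for the coefficients of $\mathbf F(a+a'u)$, for fixed rationals $a,a'$.*

*Proof.* We use the Schönhage–Strassen algorithm (von zur Gathen and Gerhard 2013, Section 8.3). For a power of two $L$, it multiplies modulo $u^L+1$ with $O(L\log L\log\log L)$ arithmetic operations. We take $2K\le L<4K$.

The algorithm cuts each operand into blocks of some length $m=\Theta(\sqrt L)$ and recurses on products modulo $u^{2m}+1$. Each recursive operand is the sum of the blocks of one original operand, with every block multiplied by a power of $u$. All steps are linear, except for the products of single coefficients at the bottom of the recursion.

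Modulo $u^{2m}+1$, multiplication by a power of $u$ only permutes coefficients and changes signs. Hence passing to a recursive operand preserves integrality and does not increase the sum of the absolute values of the coefficients. Every product at the bottom therefore multiplies a bounded real by an integer of absolute value at most $K$. By Lemma 1(b), it costs $O(\log K)$ arcs. This proves the first claim.

The coefficient of $u^j$ in $\mathbf F(a+a'u)$ is
$$\frac{(a')^j}{j!}\sum_{i\ge j}(i!\,\mathbf F_i)\,\frac{a^{i-j}}{(i-j)!}.$$
Up to scaling and reversing coefficients, this is a product with a fixed polynomial (Aho et al. 1975). For a fixed second operand, all steps of the algorithm above are linear. ∎

**Lemma 5.** *The map $\alpha_0(x,y)=x$ has a masking unit with $\tilde O(N)$ arcs and growth $O(N\log N)$.*

*Proof.* Let $e_x\in[0,Q)$ be $1$ modulo $q_x$ and $0$ modulo the other primes. Put $\boldsymbol\lambda=\sum_x\mathbf v(x)e_x$ and $A_{\mathbf v}=\boldsymbol\lambda I$. Since $0\le\boldsymbol\lambda<NQ$, property (M1) holds.

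The NN extracts the $K=\lceil\log_2(NQ)\rceil\ge N$ bits of $\boldsymbol\lambda$. They are the coefficients of a polynomial $\mathbf V$ with $\mathbf V(2)=\boldsymbol\lambda$. Let $\zeta=\eta\,3^{-K}$. Using Lemma 4 three times, the NN computes the coefficients of
$$\mathbf F(u)=\sum_{y=1}^N\mathbf R_y\Bigl(\frac{u-2}{\zeta}\Bigr)^{y-1},$$
then those of $\mathbf F\mathbf V$, and then those of
$$(\mathbf F\mathbf V)(2+\zeta z)=\Bigl(\sum_{y=1}^N\mathbf R_yz^{y-1}\Bigr)\mathbf V(2+\zeta z).$$
Its $y$-th output is the coefficient of $z^{y-1}$.

Write $\mathbf V(2+z)=\sum_j\mathbf a_jz^j$. Then $\mathbf a_0=\boldsymbol\lambda$, all $\mathbf a_j$ are nonnegative, and $\sum_j\mathbf a_j=\mathbf V(3)\le3^K$. The $y$-th output equals
$$\boldsymbol\lambda\mathbf R_y+\sum_{j=1}^{y-1}\zeta^j\mathbf a_j\mathbf R_{y-j}.$$
Thus $\|\tilde A_{\mathbf v}-A_{\mathbf v}\|\le\zeta3^K=\eta$. ∎

The third unit handles arbitrary maps, at the cost of dense linear layers. Its combination of multivariate polynomials and Chinese remaindering is reminiscent of Kedlaya and Umans (2011).

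**Lemma 6.** *Every map $\alpha$ has a masking unit whose size and growth are $2^{O(\sqrt{\log N})}N$.*

*Proof.* Let $h=\lceil\sqrt{\log_2N}\rceil$ and $m=2^h\le N$. Identify $[N]$ with a subset of the grid $\{0,\dots,m-1\}^h$. Let $\mathcal P$ be the space of real polynomials in $h$ variables with degree less than $m$ in each variable. Define $\boldsymbol\Psi\in\mathcal P$ by
$$\boldsymbol\Psi(u)=\sum_{z\in[N]}\mathbf v(z)\prod_{i=1}^h\Bigl[(-1)^{m-1-z_i}\binom{m-1}{z_i}\prod_{\substack{0\le j<m\\ j\ne z_i}}(u_i-j)\Bigr].$$
This polynomial has integer coefficients. By Lagrange's formula, $\boldsymbol\Psi(z)=C\,\mathbf v(z)$ for $z\in[N]$, where $C=((m-1)!)^h$. Moreover,
$$|\boldsymbol\Psi(u)|\le N(2\|u\|+2m)^{mh}.\tag{2}$$

All $q_x$ exceed $m$, so $C$ has an inverse $C'\in[0,Q)$ modulo $Q$. Choose $w_y\in\{0,\dots,Q-1\}^h$ with $w_y\equiv\alpha(x,y)\pmod{q_x}$, coordinatewise, for all $x$. Then $A_{\mathbf v}=\operatorname{diag}(C'\boldsymbol\Psi(w_y))_{y\in[N]}$ satisfies (M1), with growth $O(mh\log Q)$ by (2).

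We perturb the points to $\tilde w_y=w_y+\zeta y$, where $y$ is viewed as a grid point. Evaluation at the $N$ grid points $y$ maps $\mathcal P$ onto $\mathbb R^N$. For large $\zeta$, the same holds at the nearby points $y+w_y/\zeta$. It then also holds at the points $\tilde w_y$, because $\mathcal P$ is invariant under scaling the variables. Hence some maximal minor of the evaluation matrix at the $\tilde w_y$ is a nonzero polynomial in $\zeta$, of degree at most $Nmh$. Choose a rational $\zeta>0$ that is not a root and is so small that
$$C'\,|\boldsymbol\Psi(\tilde w_y)-\boldsymbol\Psi(w_y)|\le\eta\quad\text{for all }y\text{ and }\mathbf v.$$

There is now a fixed linear map that takes $\mathbf R$ to a polynomial $\mathbf F\in\mathcal P$ with $\mathbf F(\tilde w_y)=\mathbf R_y$. The product $\mathbf F\boldsymbol\Psi$ has degree less than $2m$ in each variable. Therefore $C'\boldsymbol\Psi(\tilde w_y)\mathbf R_y$ is a fixed linear combination of the values $\mathbf F(a)\boldsymbol\Psi(a)$ with $a\in\{0,\dots,2m-1\}^h$. We take this combination as the $y$-th output, which gives (M2).

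Each $\mathbf F(a)$ is linear in $\mathbf R$. Each $\boldsymbol\Psi(a)$ is linear in $\mathbf v$ and, by (2), is an integer of $O(mh^2)$ bits. By Lemma 1(b), the products require $O((2m)^hmh^2)=2^{O(h)}N$ neurons. The linear maps require none. ∎

We can now count transitions.

**Lemma 7.** *Suppose that $\alpha_0,\alpha_1,\dots,\alpha_r$ have masking units with growth $E$. Given the tables and thresholds $\mathbf c(x)\in\{0,\dots,\top\}$, the numbers*
$$\mathbf n(x)=\Bigl|\Bigl\{y\in Y_x\Bigm|\sum_{l=1}^r\mathbf f_l(\alpha_l(x,y))<\mathbf c(x)\Bigr\}\Bigr|,\qquad x\in[N],$$
*can be computed exactly with $O(b)$ masking units and $O(bE)+\tilde O(N)$ further arcs.*

*Proof.* For a single pair $(x,y)$, the inequality is decided by a counter $\kappa$ that starts at $0$ and processes the bit positions from lowest to highest. At each position, it adds the bits of the $r$ summands one by one. It then subtracts the bit of $\mathbf c(x)$ and, in the same step, halves the result, rounding down.

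The counter stays in $\{-1,\dots,2r-1\}$. After $D=(r+1)b$ steps it equals $\lfloor(\sum_l\mathbf f_l(\alpha_l(x,y))-\mathbf c(x))/2^b\rfloor$, which is $-1$ exactly if the inequality holds. Each step has the form $\kappa\mapsto\tau(\kappa,\mathbf v(\alpha_l(x,y)))$. Here $\mathbf v$ is the vector of the current bits of $\mathbf f_l$, or of $\mathbf c$ if $l=0$, and $\tau$ does not depend on $(x,y)$. Values of $\tau$ that are never used are chosen arbitrarily within the range.

*The ideal computation.* We maintain a vector $\mathbf R^\kappa\in\mathbb Z^N$ for each counter value $\kappa$, with the following invariant. Modulo $q_x$, the entry $\mathbf R^\kappa_y$ is $1$ if $y\in Y_x$ and the counter of $(x,y)$ equals $\kappa$, and it is $0$ otherwise. Initially, the entries are suitable constants in $[0,Q)$. One step replaces $\mathbf R^{\kappa'}$, for all $\kappa'$ simultaneously, by
$$\sum_{\kappa:\ \tau(\kappa,1)=\kappa'}A_{\mathbf v}\mathbf R^\kappa+\sum_{\kappa:\ \tau(\kappa,0)=\kappa'}\bigl(\mathbf R^\kappa-A_{\mathbf v}\mathbf R^\kappa\bigr),\tag{3}$$
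where $A_{\mathbf v}$ belongs to the unit for $\alpha_l$. By (M1), the invariant is preserved. At the end, let $\mathbf Z$ be the sum of the entries of the vector for $\kappa=-1$. Then $\mathbf Z\equiv\mathbf n(x)\pmod{q_x}$. Since $\mathbf n(x)\le N<q_x$, we have $\mathbf n(x)=\mathbf Z\bmod q_x$.

*The actual computation.* The NN evaluates (3) with $\tilde A_{\mathbf v}$ in place of $A_{\mathbf v}$, using $2r+1$ units per step. Let $\Lambda=(2r+1)(2^{E+1}+3)$. Both the ideal and the actual step are linear maps of norm at most $\Lambda$, and their difference has norm at most $\eta\Lambda$. Hence all vectors have norm at most $B=Q\Lambda^D$, and we use this $B$ in (M2).

By telescoping, each final entry has error at most $D\eta B$. With $\eta=1/(4NDB)$, the NN obtains $\mathbf Z$ up to an error of $1/4$.

As $Q$ divides $B$, the integer $\mathbf Z+NB\in[0,2NB]$ has the same residues as $\mathbf Z$. It has $O(bE+\log Q)$ bits. Lemma 1(a) recovers it exactly, and Lemma 1(c) yields all $\mathbf n(x)$. Extracting the input bits and forming the sums in (3) takes $O(bN)$ arcs. ∎

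*Proof of Theorem 1.* The value $\mathbf g(x)$ is the largest threshold in $\{0,\dots,\top\}$ for which $\mathbf n(x)=0$. We determine it bit by bit, for all $x$ at once, by $b$ applications of Lemma 7. For (i) we use the units of Lemmas 3 and 5, and for (ii) those of Lemma 6.

To obtain minimizers, replace $\mathbf f_l(z)$ by $N^r\mathbf f_l(z)+N^{l-1}(z-1)$ and increase $b$ by $r\log_2N$. The high bits of the result are $\mathbf g(x)$. If $\mathbf g(x)<\top$, the low bits are the addresses.

Finally, $\log B$ and $\log(1/\eta)$ are polynomial in $N$ and $b$. So is the required value of $\log(1/\zeta)$ in Lemma 6, where it suffices to try $Nmh+1$ candidates. All weights are thus obtained by rational linear algebra, Chinese remaindering, and routing in polynomial time. ∎

## 4. An Exact NN of Nearly Linear Size for the Knapsack Problem

### High-level idea of the construction

The classical dynamic program has $np^*$ states with two transitions each. To profit from Theorem 1, we need few states and can afford many transitions. We therefore split the items into two parts, solve both recursively, and combine the results by min-plus convolution. The total table length stays small if the relevant solutions are split almost evenly.

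Chan (2026) showed how to find such splits deterministically by balancing a family of small canonical subsets. Lemmas 8 and 9 follow his construction. We give the proofs because an NN needs a fixed circuit in place of random access to memory.

**Theorem 2.** *For all $n$, $p^*$, and $b$, there is an NN with $\tilde O(n+p^*)$ arcs that computes $f(1),\dots,f(p^*)$ for every Knapsack instance with $n$ items. Within the same bound, it can output the characteristic vector of a set attaining $f(p)$, for any one input-dependent $p$ with $f(p)<\infty$. In particular, it finds an optimum solution whenever the optimum value is at most $p^*$.*

The number of arcs is optimal, up to the suppressed factors, among NNs that output the table. Indeed, let $2^b>\max\{p^*,2\}$. Since $f(1)=\min_is_i$, at least $n$ arcs are needed. Next, give item $1$ size $1$ and a variable profit $p_1\in[p^*]$, and give all other items size $2$ and profit $1$. Then $f(p)=1$ exactly for $p\le p_1$, so the resulting $p^*$ tables are affinely independent. The output is an affine function of $p_1$ and the hidden neurons. Hence there are at least $p^*-2$ hidden neurons.

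Hertrich and Skutella observed that continuity prevents an NN from returning optimum subsets on real inputs. On integer inputs this obstacle does not arise.

### Details of the construction and correctness

Replace every profit by $\min\{p_i,p^*\}$, which does not change $f$. Put $P=2p^*$. An inclusion-minimal set of profit at least $p\in[p^*]$ has profit at most $P$. It thus suffices to compute
$$F(t)=\min\{s(M)\mid p(M)=t\},\qquad 0\le t\le P,$$
and to take suffix minima. Let $\ell=\lceil\log_2P\rceil+1$ and $\beta=c\,\ell^3$, where $c$ is a sufficiently large integer constant.

Consider a set $I$ of items with profits in $[u]$, and an integer $k\ge1$ with $ku\le3P$. A *$k$-table* for $I$ is a vector $(G(t))_{0\le t\le ku}$ with two properties.

- **(T1)** Every finite $G(t)$ is the size of a subset of $I$ with profit $t$.
- **(T2)** We have $G(p(M))\le s(M)$ for all $M\subseteq I$ with $|M|\le k$.

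If we keep only the $k$ smallest items of each profit, then any $k$-table for the remaining items is also one for $I$. We store these items in a *$k$-array*, which has $k$ slots for each profit in $[u]$, in order of profit. Empty slots have size $\infty$, and items carry their original indices. By Lemma 2, forming the array from a list of length $L$ takes $\tilde O(L+ku)$ arcs.

We pad the array with empty slots of profit $u$ until its length $U<2ku$ is a power of two. A *dyadic interval* is a set of slots obtained by repeatedly halving the array. For a dyadic interval $J$, a number $0\le j\le\beta^2$, and a profit $t$, a *canonical set* $C(J,j,t)$ is a set of minimum size among those with exactly $j$ items from $J$ and profit $t$, if there is one.

**Lemma 8.** *Given a $k$-array, a family $\mathcal C$ consisting of one canonical set for each feasible triple $(J,j,t)$ can be computed with $\tilde O(ku)$ arcs. It has $O(\beta^4U\ell)$ members.*

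*Proof.* The profits in $J$ lie among at most $|J|$ fixed consecutive integers. So only $O(\beta^4|J|)$ pairs $(j,t)$ are possible. Let $F_J(j,t)$ be the size of $C(J,j,t)$, or $\infty$ if there is no such set. Single slots are trivial. If $J$ has halves $J'$ and $J''$, then
$$F_J(j,t)=\min_{j',t'}\bigl\{F_{J'}(j',t')+F_{J''}(j-j',t-t')\bigr\}.$$
This is an injective stage of order $\tilde O(|J|)$. Theorem 1 provides the minimizers. Lemma 2(b) then fetches the two corresponding sets, which are records of $\tilde O(1)$ bits. The lengths of all dyadic intervals sum to $O(U\ell)$. ∎

**Lemma 9.** *Let $k>\beta^2$ and $k'=\lfloor(1+1/\ell)k/2\rfloor$. With $\tilde O(ku)$ arcs, the items of a $k$-array can be colored red and blue such that the following holds. For every set $M$ of at most $k$ of these items, there is a set $M'$ with $p(M')=p(M)$ and $s(M')\le s(M)$ that has at most $k'$ items of each color.*

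*Proof.* We color the items one after another. For $C\in\mathcal C$, let $a$ and $a'$ be the current numbers of red and blue items in $C$, and put
$$\phi^\pm_C=(1\pm1/\beta)^{a}(1\mp1/\beta)^{a'},\qquad\Phi=\sum_{C\in\mathcal C}(\phi_C^++\phi_C^-).$$
Coloring item $i$ red changes $\Phi$ by $\Delta_i/\beta$, where $\Delta_i=\sum_{C\ni i}(\phi^+_C-\phi^-_C)$. Coloring it blue changes $\Phi$ by $-\Delta_i/\beta$. We choose red exactly if $\Delta_i\le0$.

In the end, $\phi_C^\pm\le2|\mathcal C|$ for every $C$. Since $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, and since $a+a'\le\beta^2$, every canonical set satisfies
$$|a-a'|\le\beta\bigl(1+\ln(2|\mathcal C|)\bigr).\tag{4}$$

To implement this, use one memory cell for each $\Delta_i$ and one for the counters of each $C$. Every incidence $i\in C$ generates two instructions. The first adds $\phi_C^+-\phi_C^-$ to $\Delta_i$. The second increments a counter of $C$ according to the sign of $\Delta_i$. Sort the instructions by item and then by type, pad with empty instructions, and apply Lemma 2(c). After scaling by $\beta^{\beta^2}$, all numbers are integers of $\tilde O(1)$ bits.

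Now fix $M$. Call a dyadic interval *heavy* if it contains more than $\beta^2$ items of $M$. There are at most $(k/\beta^2)\log_2U$ heavy intervals. The maximal non-heavy intervals partition the array, and their number exceeds that of the heavy intervals by one. In each of them, replace the items of $M$ by the canonical set with the same cardinality and profit.

The resulting set $M'$ has the cardinality and profit of $M$, and no larger size. By (4), its numbers of red and blue items differ by at most
$$\frac{k}{\beta}\,(1+\log_2U)\bigl(1+\ln(2|\mathcal C|)\bigr)=\frac{k}{c\,\ell^3}\cdot O\bigl(\ell\,(\ell+\log c)\bigr).$$
For large $c$, this is at most $k/\ell$. ∎

**Lemma 10.** *Given a $k$-array, a $k$-table for its items can be computed with $\tilde O(ku)$ arcs.*

*Proof.* If $k\le\beta^2$, take $G(t)=\min_{j\le k}F_J(j,t)$ from Lemma 8, where $J$ is the whole array.

Otherwise, apply Lemma 9, form a $k'$-array for each color, and compute $k'$-tables recursively. Let $G$ be their min-plus convolution, restricted to $0\le t\le ku$. Property (T1) holds because the color classes are disjoint. Property (T2) follows by applying (T2) for the two smaller tables to the red and blue parts of $M'$.

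By Theorem 1, a call with parameter $k$ costs $\tilde O(ku)$ arcs apart from its recursive calls. Since $k'\le3k/4$, the recursion has depth $O(\ell)$. The parameters of the calls at depth $d$ sum to at most $(1+1/\ell)^dk=O(k)$. ∎

*Proof of Theorem 2.* For each power of two $u<P$, consider the items with profits in $(u/2,u]$. A set of profit at most $P$ contains at most $k=\lceil2P/u\rceil$ of them, and $ku\le3P$. Compute a $k$-table for each of these $O(\ell)$ classes by Lemma 10. Convolve the tables, discarding profits above $P$. By (T1) and (T2), the result is $F$. The total number of arcs is $\tilde O(n+p^*)$.

To recover a set, choose $t\in[p,P]$ with $F(t)=f(p)$. The convolutions form a fixed tree. Pass the target profit down this tree, with one look-up among the stored minimizers at each node. Each leaf returns a canonical set. A final batch of look-ups converts the union of these sets into a characteristic vector. ∎

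## 5. Smaller NNs with Provable Approximation Guarantees

### High-level idea of the construction

To remove the dependence on $p^*$, we use a rounding idea of Chan (2018): every profit is close to a small multiple of one of a few base values. We form about $\sqrt n$ blocks, each with about $\sqrt n$ items and a common base value. Theorem 2 solves each block exactly. We then merge the blocks on a grid of floating-point profit values. These merges are not convolutions, but they are injective stages.

**Theorem 3.** *For all $n$, $b$, and $\varepsilon\in(0,1]$, there is an NN with $\tilde O(n+\sqrt n/\varepsilon)$ arcs that outputs, for every Knapsack instance with $n$ items, a feasible set whose profit is at least $1-\varepsilon$ times the optimum.*

Thus, once $w$ exceeds $n$ by the suppressed factors, $w$ arcs guarantee the ratio $1-\tilde O(\sqrt n/w)$. The unfolded network of Hertrich and Skutella with $w$ neurons guarantees $1-O(n^{5/2}/\sqrt w)$.

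### Details of the construction and correctness

Let $d=\lceil\log_2n\rceil$, and let $\delta$ be the largest power of $1/2$ with $\delta\le\varepsilon/(d+2)$. Put $m=\lceil\sqrt n\rceil$ and $H=\lceil1/(m\delta)\rceil$.

**Lemma 11.** *There is a set $\Theta\subseteq[1,\infty)$ of at most $bm$ numbers such that, for every profit $p$, one can find in polynomial time $\theta\in\Theta$ and $z\in[2H]$ with $p/(1+\delta)\le\theta z\le p$.*

*Proof.* Let $e\ge0$ be minimal with $p<2^{e+1}H$, and let $z=\lfloor p/2^e\rfloor$. Then $e<b$, and either $e=0$ or $z\ge H$. In both cases, $1\le p/(2^ez)<1+1/H$. Round this ratio down to $1+j\delta$ with integral $j$, and put $\theta=2^e(1+j\delta)$. The rounding loses at most a factor $1+\delta$, and $0\le j<1/(H\delta)\le m$. ∎

*Proof of Theorem 3.* Replace each $p_i$ by $\bar p_i=\theta_iz_i$ according to Lemma 11. Sort the items by $\theta_i$ and cut them into blocks of at most $m$ items with equal $\theta_i$. At most $\min\{n,(b+1)m\}$ blocks are needed. Reserve this many blocks, and fill unused positions with dummy items of size $S+1$ and $z=1$. Unused blocks get $\theta=1$.

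Our tables are indexed by the grid
$$\Gamma=\{0\}\cup\{2^e(1+j\delta)\mid 0\le e\le b+d,\ 0\le j<1/\delta\},$$
where $e$ and $j$ are integers. It has $\tilde O(1/\varepsilon)$ points. Every $t\in\{0\}\cup[1,2^{b+d}]$ can be rounded down to a grid point of value at least $t/(1+\delta)$.

For a block with base value $\theta$, apply Theorem 2 to the profits $z_i$ with $p^*=2Hm=O(m+1/\delta)$. From the resulting table $f$, look up $G(\gamma)=f(\lceil\gamma/\theta\rceil)$ for all $\gamma\in\Gamma$, where $f=\infty$ beyond $p^*$.

Merge the blocks along a binary tree of height at most $d$, using
$$G(\gamma)=\min\{G_1(\gamma_1)+G_2(\gamma_2)\mid\gamma_1,\gamma_2\in\Gamma,\ \gamma_1+\gamma_2\ge\gamma\}.$$
All tables are nondecreasing. We may therefore restrict the minimum to the componentwise minimal pairs $(\gamma_1,\gamma_2)$. Two such pairs differ in both components, so this is an injective stage of order $|\Gamma|$. The blocks and merges together cost $\tilde O(m(m+1/\varepsilon))=\tilde O(n+\sqrt n/\varepsilon)$ arcs.

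At a node of height $j$, the table has two properties.

1. Every finite $G(\gamma)$ is the size of a set of items below the node whose rounded profit is at least $\gamma$.
2. For every set $M$ of non-dummy items below the node, there is $\gamma\in\Gamma$ with $G(\gamma)\le s(M)$ and $\bar p(M)/(1+\delta)^{j+1}\le\gamma\le\bar p(M)$.

The first is immediate by induction. For the second, round $\bar p(M)$ down to the grid at a leaf. At an inner node, take the points $\gamma_1,\gamma_2$ provided by the children and round $\gamma_1+\gamma_2$ down.

Let $\gamma^*$ be the largest grid point with $G(\gamma^*)\le S$ at the root, and let $p^{\mathrm{OPT}}$ be the optimum value. By the second property and Lemma 11,
$$\gamma^*\ge\frac{p^{\mathrm{OPT}}}{(1+\delta)^{d+2}}\ge(1-\varepsilon)\,p^{\mathrm{OPT}}.$$
Backtracking as in Theorem 2 yields a set of size at most $S$ and rounded profit at least $\gamma^*$. It contains no dummy item, so its true profit is at least $\gamma^*$. ∎

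## 6. Neural Networks for Other CO Problems

### General dynamic programs

Consider a dynamic program with nonnegative integer inputs. Every state is a minimum over its transitions, and every transition is a sum of at most $r$ inputs or earlier states, for a constant $r$. Values are truncated at $2^b-1$. The program has *$D$ rounds* if its states can be divided into $D$ groups, each depending only on the inputs and on earlier groups.

**Theorem 4.** *Every such dynamic program with $N$ inputs and states, $T$ transitions, and $D$ rounds is computed exactly by an NN of size $D\,(N+\sqrt T)^{1+o(1)}\,b^{O(1)}$.*

*Proof.* Add a constant zero entry so that every transition has exactly $r$ summands, and let $N'=N+1+\lceil\sqrt T\rceil$. In each round, cut the transitions of every state into as few chunks of at most $N'$ transitions as possible. There are at most $N+T/N'\le N'$ chunks. Their minima form a stage of order $N'$, to which Theorem 1(ii) applies. Combining the chunks of each state by $\min\{z,z'\}=z-\sigma(z-z')$ takes $O(N')$ further neurons. ∎

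In the following examples the stages are injective, so we can bound the arcs as well. The graphs have a vertex set $V$ with $|V|=n$ and integer lengths $c_{uv}$, with $c_{vv}=0$.

### All-Pairs Shortest Path Problem

Assume that there is no negative cycle. The distance matrix arises from $\lceil\log_2n\rceil$ min-plus squarings
$$g(u,v)=\min_{w\in V}\{f(u,w)+f(w,v)\}.$$
Each is an injective stage of order $n^2$. Negative entries are handled by adding $n2^b$ before a squaring and subtracting $2n2^b$ afterwards. Hence $\tilde O(n^2)$ arcs suffice. As every off-diagonal length must be read, $\Omega(n^2)$ arcs are necessary.

### Constrained Shortest Path Problem

Here the arcs have nonnegative lengths and nonnegative integer resource values $r_{uv}$. For $0\le c\le c^*$, we want the least resource consumption of a $u$-$v$-path of length at most $c$. Start with $f(u,u,c)=0$. For $u\ne v$, let $f(u,v,c)=r_{uv}$ if $c_{uv}\le c$, and $\infty$ otherwise. The recursion
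$$g(u,v,c)=\min_{w\in V,\ 0\le c'\le c}\{f(u,w,c')+f(w,v,c-c')\}$$
doubles the permitted number of arcs on a path. It is an injective stage of order $n^2(c^*+1)$. Repeating it $\lceil\log_2n\rceil$ times solves the problem for all pairs with $\tilde O(n^2c^*)$ arcs.

### Traveling Salesperson Problem

Consider the asymmetric TSP with nonnegative lengths and $n\ge3$. For $u\in X\subseteq V$ and $v\notin X$, let $f(X,u,v)$ be the length of a shortest $u$-$v$-path with vertex set $X\cup\{v\}$. We need these values only for $|X|\le\lceil n/3\rceil$. Up to a polynomial factor, there are $(3/2^{2/3})^n$ of them. The recursion of Bellman (1962) and Held and Karp (1962) computes each with $O(n)$ sums and minima.

Every tour consists of three nonempty segments with vertex sets $X_1,X_2,X_3$ of size at most $\lceil n/3\rceil$ and first vertices $u_1,u_2,u_3$. Define
$$g(X_1,u_1,u_2,u_3)=\min\{f(X_2,u_2,u_3)+f(X_3,u_3,u_1)\},$$
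where the minimum ranges over the partitions of $V\setminus X_1$ into such sets $X_2\ni u_2$ and $X_3\ni u_3$. For fixed $X_1$, each of $X_2$ and $X_3$ determines the other. The stage is therefore injective, and its order is $(3/2^{2/3})^nn^{O(1)}$.

The optimum tour length is the minimum of $f(X_1,u_1,u_2)+g(X_1,u_1,u_2,u_3)$ over all states. Since $3/2^{2/3}<1.89$, it is computed with $O(1.89^n)\,b^{O(1)}$ arcs.

## 7. Conclusions and Future Work

On integer data, the running time of a dynamic program is not a lower bound on the size of an NN that reproduces its result. For the Knapsack table and for all-pairs distances, the optimum number of arcs is now known up to factors polynomial in the bit length and in logarithms.

Three questions remain open. First, our packing needs exact bits, so it does not extend to real inputs. We do not know whether min-plus convolution of real vectors has exact NNs of nearly linear size. Second, we do not know whether the bound in Theorem 3 can be lowered to $\tilde O(n+1/\varepsilon)$. Third, Theorem 4 gives no saving when the states are about as numerous as the transitions. For Knapsack we avoided this by changing the dynamic program, but we have no such reformulation for the Longest Common Subsequence Problem.

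## References

Aho AV, Steiglitz K, Ullman JD (1975) Evaluating polynomials at fixed sets of points. *SIAM J. Comput.* 4.

Akmal S, Chen L, Jin C, Raj M, Williams R (2022) Improved Merlin–Arthur protocols for central problems in fine-grained complexity. *ITCS*.

Alman J, Vassilevska Williams V (2026) Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783.

Bartlett PL, Maiorov V, Meir R (1998) Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Comput.* 10.

Batcher KE (1968) Sorting networks and their applications. *AFIPS Spring Joint Computer Conf.*

Bellman R (1962) Dynamic programming treatment of the travelling salesman problem. *J. ACM* 9.

Beneš VE (1964) Optimal rearrangeable multistage connecting networks. *Bell System Tech. J.* 43.

Bini D, Capovani M, Romani F, Lotti G (1979) $O(n^{2.7799})$ complexity for $n\times n$ approximate matrix multiplication. *Inform. Process. Lett.* 8.

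Chan TM (2018) Approximation schemes for 0-1 knapsack. *SOSA*.

Chan TM (2026) Derandomizing pseudopolynomial algorithms for subset sum. arXiv:2601.01390.

Chen L, Lian J, Mao Y, Zhang G (2024) A nearly quadratic-time FPTAS for knapsack. *STOC*.

Cygan M, Mucha M, Węgrzycki K, Włodarczyk M (2019) On problems equivalent to (min,+)-convolution. *ACM Trans. Algorithms* 15.

von zur Gathen J, Gerhard J (2013) *Modern Computer Algebra*, 3rd ed. Cambridge University Press.

Gentry C, Halevi S, Smart NP (2012) Fully homomorphic encryption with polylog overhead. *EUROCRYPT*.

Held M, Karp RM (1962) A dynamic programming approach to sequencing problems. *J. SIAM* 10.

Hertrich C, Sering L (2023) ReLU neural networks of polynomial size for exact maximum flow computation. *IPCO*.

Hertrich C, Skutella M (2023) Provably good solutions to the knapsack problem via neural networks of bounded size. *INFORMS J. Comput.* 35. arXiv:2005.14105.

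Jerrum M, Snir M (1982) Some exact complexity results for straight-line computations over semirings. *J. ACM* 29.

Kedlaya KS, Umans C (2011) Fast polynomial factorization and modular composition. *SIAM J. Comput.* 40.

Kerr LR (1970) *The Effect of Algebraic Structure on the Computational Complexity of Matrix Multiplication.* PhD thesis, Cornell University.

Kratsios A, Brugiapaglia S, Kim BJ, Cousins G, Sáez de Ocáriz Borde H (2026) Algorithmic foundations of deep learning: Complexity-theoretic rates and a characterization of universal approximation. arXiv:2606.26705.

Ladner RE, Fischer MJ (1980) Parallel prefix computation. *J. ACM* 27.

Mao X (2024) $(1-\varepsilon)$-approximation of knapsack in nearly quadratic time. *STOC*.

Pippenger N (1977) Fast simulation of combinational logic networks by machines without random-access storage. *Allerton Conf.*

Schönhage A (1979) On the power of random access machines. *ICALP*.

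Vardi G, Yehudai G, Shamir O (2022) On the optimal memorization power of ReLU neural networks. *ICLR*.

Williams R (2016) Strong ETH breaks with Merlin and Arthur: Short non-interactive proofs of batch evaluation. *CCC*.

Yarotsky D (2018) Optimal approximation of continuous functions by very deep ReLU networks. *COLT*.

Yuval G (1976) An algorithm for finding all shortest paths using $N^{2.81}$ infinite-precision multiplications. *Inform. Process. Lett.* 4.
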